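# SEQUENTIAL DESIGN FOR THE INFERENCE OF A TRIAL'S OWN REGRET: SHARP RATES UNDER A LINEAR BLIP

Claude

*Autonomous unpublished manuscript*

This article asks whether a sequential trial can keep its regret minimal and also measure it. The regret is the total mean reward that the $n$ patients lose by not following the unknown optimal treatment rule (TR). There are two treatments and the rewards are bounded. The blip function belongs to a known linear model of dimension $k$. The baseline reward and the law of the covariates are unknown and unrestricted, apart from a margin condition whose exponent $\gamma\ge0$ may be zero, in which case it is void.

Set $\kappa=(1+\gamma)/(2+\gamma)$ and suppose that $n/k\ge(\log n)^{8(2+\gamma)}$. We construct a design with expected regret $O(n(k/n)^\kappa)$, and an estimator of its realized regret with mean absolute error $O(n(k/(n\log k))^\kappa)$. Neither uses $\gamma$. In the worst case over linear models, both orders are optimal among all sequential designs. In that worst case, therefore, the regret can be measured with an error negligible relative to the minimax regret if and only if $k\to\infty$. The error can be far smaller than $\sqrt n$.

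We also obtain a confidence interval for the regret that is valid without any margin condition, and estimators of the mean reward under the optimal TR and of the suboptimality of the recommended TR.

*MSC2020 subject classifications.* Primary 62L05, 62G05; secondary 62C20.

*Key words and phrases.* Bandits, margin condition, nonsmooth functional, optimal treatment rule, regret.

## 1. Introduction

Adaptive trials in precision medicine are advocated on the ground that they treat their own participants better. The quantity behind this claim is the regret: the mean reward lost, over all participants, relative to the optimal treatment rule (TR). The theory of bandits bounds the regret before a trial starts [4]. This article studies how well it can be measured once the trial is over.

Chambaz, Zheng and van der Laan [7] treated regret as a data-adaptive statistical parameter. They built a sequential design, inferred the mean reward $\psi_0$ under the optimal TR, and deduced confidence bounds for two pseudo-regrets. Their benchmark is the TR estimated at the end of the trial, and their margin of error, summed over $n$ patients, is of order $\sqrt n$. This suits their design, which assigns each treatment with probability bounded away from zero and so has a regret of order $n$.

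For a design with minimal regret, two obstacles appear. First, the regret may be much smaller than $\sqrt n$. Subtracting the observed rewards from $n\psi_0$ is then useless, even when $\psi_0$ is known. Second, the estimated TR falls short of the optimal TR. In the worst case that shortfall has the same order as the regret per patient, so the benchmark is wrong by as much as the quantity to be measured. There is also an apparent conflict between the two goals: a good design stops assigning treatments that look inferior, and thereby stops observing its own mistakes.

We determine what is possible for two treatments when the blip function, that is, the conditional treatment effect, is linear in $k$ known features. The features, the covariate law and the baseline reward are arbitrary. Under a margin condition with exponent $\gamma\ge0$, put $\kappa=(1+\gamma)/(2+\gamma)$. In the worst case over features, and when $n/k\ge(\log n)^{8(2+\gamma)}$,

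$$
\text{minimax regret}\asymp n\Big(\frac kn\Big)^{\kappa},\qquad
\text{minimax error in estimating the regret}\asymp n\Big(\frac{k}{n\log k}\Big)^{\kappa}.
$$

A single design attains both orders, without knowledge of $\gamma$. The conflict is thus only apparent: a trial that disregards its patients cannot measure its regret at a better worst-case rate. The ratio of the two orders is $(\log k)^{-\kappa}$, so it is the richness of the model that makes the measurement possible. To our knowledge, no earlier result estimates the regret of a minimax design, uniformly over such a model, to a smaller order than the minimax regret.

Inference on $\psi_0$ has been studied from independent data [8, 19, 27] and from bandit data [24]; see also [26] for the value of a policy improvement. These results work at the $\sqrt n$ scale, under conditions that make the error in learning the TR negligible. Policy certificates [9] bound the suboptimality of a learner from its data, but their guarantees have the order of the regret bound itself. Closer to us, Kong, Valiant and Brunskill [16] show that $\psi_0$ can be estimated before a good TR can be learned when the covariates are Gaussian. Other covariate laws are considered in [17], and a related estimator drives model selection in [12]. These works do not estimate the regret of the design that produced the data.

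The logarithmic gain comes from the theory of nonsmooth functionals of Lepski, Nemirovski and Spokoiny [18] and Cai and Low [6]; see also [14]. Our main lower bound uses their moment-matching method. Their upper bounds sum independent coordinates, whereas estimates of a linear blip at different covariates can be arbitrarily dependent. The central step of our analysis, Proposition A.2, shows that the gain survives for every feature map and every covariate law, with an unknown Gram matrix and no moment or eigenvalue condition.

Several other ingredients are borrowed. Estimation after smoothing by a function with bounded spectrum appears in [5, 15], higher-order corrections in [23], and unbiased products with a Poisson number of factors in [3]. Our design is an elimination scheme in the tradition of [1, 22], with horizon-dependent thresholds as in [2] and centered treatments as in [13]. We control leverages by exchangeability, as in [11]. The exponent $\kappa$ is familiar from classification [20, 21].

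*Organization.* Section 2 describes the design and the estimators. Section 3 bounds the regret. Section 4 contains the main upper and lower bounds, and Section 5 the confidence regions. Section 6 is a discussion. The proofs are in Appendix A, and the technical lemmas in Appendix B.

## 2. Targeting the optimal treatment rule and the regret

### 2.1. Statistical setting

Patient $i$ contributes $O_i=(W_i,A_i,Y_i)$. The covariates $W_i$ are drawn independently of the past from a law $P_W$ on a measurable space $\mathcal W$. A *design* chooses $A_i\in\{0,1\}$ from $O_1,\dots,O_{i-1}$, $W_i$ and external randomness. Given the past and $(A_i,W_i)$, the reward $Y_i\in[0,1]$ is drawn from a fixed conditional law with mean $Q_0(A_i,W_i)$.

The blip function is $q_0=Q_0(1,\cdot)-Q_0(0,\cdot)$ and the optimal TR is $r_0=\mathbf 1\{q_0\ge0\}$. A TR $r$ has mean reward $\psi_{r,0}=\int Q_0(r(w),w)\,dP_W(w)$, and $\psi_0=\psi_{r_0,0}$. Our parameter of interest is the realized regret

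$$
\mathscr R_n=\sum_{i=1}^n\big(Q_0(r_0(W_i),W_i)-Q_0(A_i,W_i)\big)
=\sum_{i=1}^n|q_0(W_i)|\,\mathbf 1\{A_i\ne r_0(W_i)\}. \tag{2.1}
$$

We use two assumptions.

**A1.** There are a known measurable map $\phi:\mathcal W\to\mathbb R^k$ and an unknown $\theta_0\in\mathbb R^k$ such that $q_0=\phi^\top\theta_0$.

**A2.** There are $c_0\ge1$ and $\gamma\ge0$ such that $P_W(|q_0|\le t)\le c_0t^\gamma$ for all $t>0$.

Every law satisfies A2 with $(c_0,\gamma)=(1,0)$. Throughout, $k\ge2$, $n\ge16k$ and

$$\kappa=\frac{1+\gamma}{2+\gamma}\in[1/2,1).$$

Integrals written without a measure are with respect to $P_W$. We write $y_+=\max(y,0)$ and $y_-=(-y)_+$. The letters $C,c$ denote positive constants that depend at most on $(c_0,\gamma)$.

### 2.2. Sequential sampling and inference

*Batches.* Let $L=\lfloor\log_2(n/(8k))\rfloor$. For $1\le l\le L$, define

$$
\nu_l=2^{L-l+1},\qquad M_l=\lfloor n/(4\nu_l)\rfloor,\qquad N_l=4M_l,\qquad t_l=\sqrt{24\log\nu_l}. \tag{2.2}
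$$

Then $n/(2\nu_l)\le N_l\le n/\nu_l$. The first $n_0=n-\sum_lN_l\le16k+4L$ patients receive arbitrary treatments. The others form consecutive batches of sizes $N_1,\dots,N_L$. Each batch is cut into four blocks $I_1,\dots,I_4$ of size $M_l$.

Batch $l$ comes with an *undecided set* $S_l\subset\mathcal W$, starting from $S_1=\mathcal W$. A patient with $W_i\in S_l$ is randomized equiprobably. For such a patient,

$$Z_i=(2A_i-1)(2Y_i-1)\in[-1,1]$$

has conditional mean $q_0(W_i)$ given the past and $W_i$. Any other patient receives the treatment chosen for her covariates when they left the undecided set.

*Updating the undecided set.* From block $I_1$ of batch $l$, compute

$$
G_l=\sum_{i\in I_1}\mathbf 1_{S_l}(W_i)\phi(W_i)\phi(W_i)^\top,\qquad
f_l(w)=\phi(w)^\top G_l^{+}\sum_{i\in I_1}\mathbf 1_{S_l}(W_i)\phi(W_i)Z_i, \tag{2.3}
$$

where $G_l^+$ is the pseudo-inverse. Set $\sigma_l(w)^2=\phi(w)^\top G_l^+\phi(w)$ if $\phi(w)$ lies in the range of $G_l$, and $\sigma_l(w)=\infty$ otherwise. Let $s_l=2\cdot\mathbf 1\{f_l\ge0\}-1$. At the end of batch $l<L$, put

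$$
D_l=\{w\in S_l:|f_l(w)|>t_l\sigma_l(w)\},\qquad S_{l+1}=S_l\setminus D_l. \tag{2.4}
$$

Later patients with covariates $w\in D_l$ receive treatment $\mathbf 1\{f_l(w)\ge0\}$. The TR $r_n$ recommended by the trial equals $\mathbf 1\{f_l\ge0\}$ on $D_l$, and $\mathbf 1\{f_L\ge0\}$ on $S_L$.

*What must be estimated.* Regret arises from randomizing on $S_l$ and from deciding wrongly on $D_l$. Define

$$
X_l=\int_{S_l}|q_0|,\qquad V_l=\int_{D_l}(s_lq_0)_-,\qquad
\bar{\mathscr R}_n=\sum_{l\le L}\frac{N_l}2X_l+\sum_{l<L}N_{>l}V_l, \tag{2.5}
$$

with $N_{>l}=\sum_{j>l}N_j$. Then $\bar{\mathscr R}_n$ is the sum, over the patients in the batches, of their expected losses given the earlier batches. Each term is built from integrals

$$\Lambda(s)=\int(sq_0)_+,$$

where $s:\mathcal W\to\{-1,0,1\}$ vanishes outside $S_l$.

*Smoothing the positive part.* Let $K$ be the probability density on $\mathbb R$ proportional to $(\sin(y/4)/y)^4$. Set

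$$
a(z)=\int_{\mathbb R}(z-y)_+K(y)\,dy,\qquad m=\tfrac12\log k,\qquad \eta=(\log n)^{-3}. \tag{2.6}
$$

The function $a$ is entire, and all its derivatives of positive order are bounded by one on $\mathbb R$ (Lemma B.3).

*Estimating $\Lambda(s)$ from batch $l$.* We drop the index $l$. From the covariates in blocks $I_1$ and $I_2$, define

$$
\begin{gathered}
T=\{w\in S:0<\sigma(w)\le\eta\},\qquad
H=\eta G+\sum_{i\in I_2}\mathbf 1_T(W_i)\phi(W_i)\phi(W_i)^\top,\\
\tau(w)^2=\frac4m\,\phi(w)^\top H^{-1}\phi(w)\quad(w\in T).
\end{gathered} \tag{2.7}
$$

Inverses are taken on the range of $G$, which contains $\phi(T)$. Draw $J$ independently from the Poisson law with mean $M/2$. For the $j$th patient of block $I_3$ and for $w\in T$, put

$$
\xi_j(w)=2\,\mathbf 1_T(W_j)Z_j\,\phi(w)^\top H^{-1}\phi(W_j). \tag{2.8}
$$

Let $e_r$ be the $r$th elementary symmetric polynomial, with $e_0=1$. For $w\in T$ with $s(w)\ne0$, set

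$$
F_s(w)=\tau(w)\sum_{r=0}^Ja^{(r)}(0)\Big(\frac{s(w)}{\tau(w)}\Big)^r e_r\big(\xi_1(w),\dots,\xi_J(w)\big), \tag{2.9}
$$

and set $F_s=0$ elsewhere. Our estimator $\hat\Lambda_l(s)$ is the point of $[0,1]$ closest to $M^{-1}\sum_{i\in I_4}F_s(W_i)$. If $J>M$, we set $\hat\Lambda_l(s)=0$ instead.

The statistic $\sum_{j\le J}\xi_j(w)$ is a linear estimator of $q_0(w)$. If $\tilde q(w)$ denotes its mean, then (2.9) is exactly unbiased for $\tau a(s\tilde q/\tau)$. The smoothing scale $\tau$ is smaller, by a factor $\sqrt m$, than our bound on the standard error of that linear estimator. This is the source of the gain.

*The estimators.* Put $\hat X_l=\hat\Lambda_l(\mathbf 1_{S_l})+\hat\Lambda_l(-\mathbf 1_{S_l})$. For $l<L$, put

$$
B_l=\{w\in D_l\cap T_l:\nu_l^2\tau_l(w)\le\sigma_l(w)\},\qquad
\hat V_l=\mathbf 1\{\nu_l^4\le m\}\,\hat\Lambda_l(-s_l\mathbf 1_{B_l}). \tag{2.10}
$$

Early decisions use high thresholds, and their errors are too rare to need estimation. We estimate $\mathscr R_n$ and the suboptimality $\mathscr L_n=\psi_0-\psi_{r_n,0}$ of the recommended TR by

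$$
\hat{\mathscr R}_n=\sum_{l\le L}\frac{N_l}2\hat X_l+\sum_{l<L}N_{>l}\hat V_l,\qquad
\hat{\mathscr L}_n=\sum_{l<L}\hat V_l+\hat\Lambda_L(-s_L\mathbf 1_{S_L}). \tag{2.11}
$$

Besides the data, the design and the estimators use only $n$ and $\phi$.

## 3. Convergence

The first result bounds the regret. It contains no logarithmic factor, which matters because the gain in Section 4 is logarithmic.

**THEOREM 3.1.** *Under A1 and A2, the design of Section 2.2 satisfies*

$$E\mathscr R_n+nE\mathscr L_n\le Cn(k/n)^\kappa.$$

## 4. Accuracy

### 4.1. Upper and lower bounds

Our main result is the following.

**THEOREM 4.1.** *Under A1 and A2, the design and estimators of Section 2.2 satisfy*

$$
E|\hat{\mathscr R}_n-\mathscr R_n|+nE|\hat{\mathscr L}_n-\mathscr L_n|
\le C\Big\{n\Big(\frac{k}{n\log k}\Big)^\kappa+k\log^7n\Big\}. \tag{4.1}
$$

The first term dominates whenever

$$
n/k\ge(\log n)^{8(2+\gamma)}. \tag{4.2}
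$$

In this range, the bounds on $E\mathscr R_n$ and $E|\hat{\mathscr R}_n-\mathscr R_n|$ cannot be improved.

**THEOREM 4.2.** *Suppose that (4.2) holds. Let $\mathcal W$ have $k$ points, let $\phi$ be the vector of their indicators, and let $\mathcal M$ be the set of laws satisfying A2. For every design, every data-dependent TR $r_n$ and every estimator $\tilde{\mathscr R}_n$,*

$$
\sup_{\mathcal M}E\mathscr R_n\ge cn\Big(\frac kn\Big)^\kappa,\qquad
\sup_{\mathcal M}E(\psi_0-\psi_{r_n,0})\ge c\Big(\frac kn\Big)^\kappa, \tag{4.3}
$$

$$
\sup_{\mathcal M}E|\tilde{\mathscr R}_n-\mathscr R_n|\ge cn\Big(\frac k{n\log k}\Big)^\kappa. \tag{4.4}
$$

Inequality (4.4) places no constraint on the regret of the design. The second inequality in (4.3) is the obstacle described in the Introduction: no estimated TR is an accurate enough benchmark.

Let $\mathfrak R_{n,k}$ be the minimax expected regret under A1 and A2, maximized over feature maps of dimension $k$. Let $\mathfrak E_{n,k}$ be the corresponding minimax mean absolute error in estimating $\mathscr R_n$, where both the design and the estimator may be chosen. The three theorems give the following.

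**COROLLARY 4.3.** *Fix $(c_0,\gamma)$. Under (4.2),*

$$\mathfrak R_{n,k}\asymp n(k/n)^\kappa,\qquad \mathfrak E_{n,k}\asymp(\log k)^{-\kappa}\,\mathfrak R_{n,k},$$

*and one design attains both orders. Along sequences satisfying (4.2), $\mathfrak E_{n,k}=o(\mathfrak R_{n,k})$ if and only if $k\to\infty$.*

### 4.2. Commenting on the assumptions

Assumption A1 restricts only the blip function, as the corresponding assumption of [7] does. The features need not be bounded or integrable, and their Gram matrix may be singular. The trimming set $T$ and the regularization $\eta G$ in (2.7) make this generality possible. They account for the second term in (4.1).

For $\gamma>0$, A2 combines the nonexceptionality and margin assumptions of [7]. For $\gamma=0$ it allows exceptional laws, under which the two treatments are equivalent on a set of positive probability. The two orders are then $\sqrt{kn}$ and $\sqrt{kn/\log k}$.

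### 4.3. An example

Take $\gamma=1$, which holds when $q_0(W)$ has a bounded density, and take $k\asymp n^{1/10}$. The minimax regret is of order $n^{2/5}$. Theorem 4.1 estimates the regret with an error of order at most $n^{2/5}(\log n)^{-2/3}$. Both quantities are polynomially smaller than the typical $\sqrt n$ fluctuations of the total observed reward.

## 5. Confidence regions

### 5.1. Confidence interval for the regret

Theorem 4.1 and Markov's inequality yield a confidence interval when $(c_0,\gamma)$ is known. The next interval does not require this knowledge. Its length is read from the number $n_l$ of patients who were randomized in batch $l$. For $\alpha\in(0,1)$, define

$$
h_n=C^*\alpha^{-3/2}\sum_{l=1}^L(L-l+1)^3\Big\{\sqrt{\frac{k(n_l+1)}m}+k\log^7n\Big\}. \tag{5.1}
$$

**PROPOSITION 5.1.** *There is a numerical constant $C^*$ such that, under A1 alone,*

$$P\big(|\hat{\mathscr R}_n-\mathscr R_n|\le h_n\big)\ge1-\alpha.$$

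*For every $(c_0,\gamma)$ for which A2 also holds,*

$$Eh_n\le C\alpha^{-3/2}\Big\{\frac{n(k/n)^\kappa}{\sqrt{\log k}}+k\log^{11}n\Big\}.$$

Suppose that $k\to\infty$ and $k\le n^{1-\delta}$ for some fixed $\delta>0$. The same interval then has an expected length negligible relative to the minimax regret under each margin condition, and it remains valid at exceptional laws.

### 5.2. Confidence interval for the mean reward under the optimal treatment rule

Adding the estimated regret to the observed rewards gives

$$\psi_n^*=\frac1n\Big(\sum_{i=1}^nY_i+\hat{\mathscr R}_n\Big).$$

Let $\Sigma_0$ be the variance of the reward of a patient treated according to $r_0$, and let $\Sigma_n$ be the empirical variance of $Y_1,\dots,Y_n$.

**PROPOSITION 5.2.** *Under A1 and A2, $nE|\psi_n^*-\psi_0|$ is at most $\sqrt n$ plus the right-hand side of (4.1).*

*Moreover, let the model and the law vary with $n$, with $c_0$ and $\gamma>0$ fixed, $\Sigma_0$ bounded away from zero, and $k/\log k=o(n^{\gamma/(2+2\gamma)})$. Then $\sqrt{n/\Sigma_n}(\psi_n^*-\psi_0)$ converges in law to the standard normal distribution, and $\Sigma_n-\Sigma_0=o_P(1)$.*

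The variance $\Sigma_0$ is the oracle benchmark used in [7], that of a trial which knows $r_0$ in advance. By (4.3), making $\psi_0-\psi_{r_n,0}$ uniformly negligible in mean at the $n^{-1/2}$ scale would require the stronger condition $k=o(n^{\gamma/(2+2\gamma)})$.

## 6. Discussion

For two treatments and a linear blip, and in the range (4.2), minimizing the regret and measuring it are compatible at the level of worst-case rates. The best relative accuracy is $(\log k)^{-\kappa}$. This is slow, and Theorem 4.2 shows that the slowness belongs to the problem.

The lower bounds concern the least favorable features. Particular features and covariate laws may allow smaller regret and smaller errors. We do not claim that the bound on $\hat{\mathscr L}_n$ is optimal. For $\gamma>0$, the interval of Proposition 5.1 gains the factor $(\log k)^{-1/2}$ and not $(\log k)^{-\kappa}$; we do not know whether validity without A2 forces this loss.

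The horizon $n$ is known and A1 is assumed to hold exactly. We have not optimized the constants or the powers of $\log n$, so the procedure establishes rates and is not tuned for practical use. Approximately linear blips, more than two treatments and dynamic TRs are not covered.

## APPENDIX A: PROOFS

Write $\mathbb E_l$ for expectation given the history before batch $l$. Given that history, the patients of batch $l$ are independent and identically distributed. Define

$$
x=\frac kn,\qquad y_l=x\nu_l\log\nu_l,\qquad \pi_l=P_W(S_l),\qquad \beta_l=\int_{S_l}q_0^2,\qquad
\omega_l(y)=\min\{\sqrt{\pi_ly},\,y^\kappa\}.
$$

We often use $k/M_l\le8x\nu_l$, the bound $m>1/3$, and

$$
\omega_l(by)\le\max(b,\sqrt b)\,\omega_l(y)\qquad(b>0). \tag{A.1}
$$

Since the $\nu_l$ are distinct powers of two and $\kappa<1$,

$$
\sum_l(L-l+1)^3N_ly_l^\kappa\le Cnx^\kappa. \tag{A.2}
$$

When we take $(c_0,\gamma)=(1,0)$, all constants are numerical.

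### A.1. Analysis of the design

For $l<L$, define

$$u_l=\min(1,|f_l-q_0|)\,\mathbf 1\{|f_l-q_0|>t_l\sigma_l\}.$$

**LEMMA A.1.** *Under A1 and A2,*

$$
E\beta_l\le Cy_l,\qquad E\pi_l\le Cy_l^{\gamma/(2+\gamma)},\qquad EX_l\le Cy_l^\kappa. \tag{A.3}
$$

*For $l<L$, we have on $D_l$, with the convention $0/0=0$,*

$$
(s_lq_0)_-\le\min\Big\{u_l,\frac{2u_l^2}{u_l+|q_0|}\Big\}. \tag{A.4}
$$

*Furthermore, for every $w\in S_l$,*

$$
\mathbb E_l\big(u_l(w)^2\mid\text{covariates of batch }l\big)\le C\nu_l^{-6}\min(\sigma_l(w)^2,1), \tag{A.5}
$$

*and*

$$
\mathbb E_l\int_{S_l}u_l^2\le Cx\nu_l^{-5},\qquad \mathbb E_lV_l\le C\omega_l(x\nu_l^{-5}). \tag{A.6}
$$

**PROOF.** On $S_{l+1}$ we have $|q_0|\le\min(1,t_l\sigma_l+|f_l-q_0|)$. By Lemma B.1(ii) and $t_l\ge1$, the square of this bound has conditional mean at most $4t_l^2\min(\sigma_l^2,1)$. Lemma B.1(i) then gives

$$E\beta_{l+1}\le8t_l^2k/M_l\le Cy_{l+1}.$$

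Also $\beta_1\le1\le16x\nu_1\le Cy_1$.

For every $\Delta>0$, A2 gives $\pi_l\le c_0\Delta^\gamma+\beta_l/\Delta^2$. The choice $\Delta=y_l^{1/(2+\gamma)}$ bounds $E\pi_l$. The Cauchy–Schwarz inequality gives $EX_l\le\sqrt{E\pi_l\,E\beta_l}$. This proves (A.3).

Suppose that $w\in D_l$ and $s_l(w)q_0(w)<0$. At $w$ we have $|f_l-q_0|=|f_l|+|q_0|>t_l\sigma_l$, so $|q_0|\le u_l$. This implies (A.4).

By Lemma B.1(ii), $f_l(w)-q_0(w)$ has conditional fourth moment at most $C\sigma_l(w)^4$. If $\sigma_l(w)\le1$, the Cauchy–Schwarz inequality bounds the left side of (A.5) by $C\sigma_l(w)^2e^{-t_l^2/4}$. If $\sigma_l(w)>1$, that side is at most $2e^{-t_l^2/2}$. Since $e^{-t_l^2/4}=\nu_l^{-6}$, (A.5) follows. Lemma B.1(i), (A.4) and Lemma B.2 yield (A.6). ∎

**PROOF OF THEOREM 3.1.** By (A.2), (A.3) and (A.6),

$$
E\mathscr R_n\le n_0+\sum_lN_lEX_l+n\sum_{l<L}EV_l\le n_0+Cnx^\kappa.
$$

Moreover, $n_0\le16k+4L\le Ck(n/k)^{1-\kappa}=Cnx^\kappa$. Finally,

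$$
\mathscr L_n=\sum_{l<L}V_l+\Lambda(-s_L\mathbf 1_{S_L})\le\sum_{l<L}V_l+X_L, \tag{A.7}
$$

and $\nu_L=2$, so $E\mathscr L_n\le Cx^\kappa$. ∎

We also record that

$$
E|\mathscr R_n-\bar{\mathscr R}_n|\le Ck\log n. \tag{A.8}
$$

Indeed, the first $n_0$ patients contribute at most $n_0$. The rest of the difference is a sum of martingale differences. By (A.3), (A.4) and (A.6), its variance is at most

$$\sum_lN_lE\beta_l+n\sum_{l<L}E\int_{S_l}u_l^2\le Ck\log^2n.$$

### A.2. Analysis of the basic estimator

Fix a batch and drop its index where convenient. Define

$$
\Sigma=M\int_T\phi\phi^\top,\qquad \mathcal G=\{2H\succeq\Sigma+\eta G\}.
$$

The matrix $\Sigma$ is finite because $\phi$ is bounded on $T$. The set $T$, the function $\tau$ and the event $\mathcal G$ depend only on the history and on the covariates of $I_1\cup I_2$. On $\mathcal G$,

$$
\int_T\tau^2=\frac4{Mm}\operatorname{tr}(H^{-1}\Sigma)\le\frac{8k}{Mm}. \tag{A.9}
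$$

Put

$$
\mathrm{Rem}_l=\sqrt{\pi_l}\Big(\sqrt{\eta\beta_l}+\frac{k^{1/4}}{\sqrt{M_l}}\Big)+\frac k{M_l\eta^2}.
$$

**PROPOSITION A.2.** *Assume A1. Let $s:\mathcal W\to\{-1,0,1\}$ vanish outside $S_l$, and be determined by the history, block $I_1$ and the covariates of block $I_2$. Then*

$$
\mathbb E_l|\hat\Lambda_l(s)-\Lambda(s)|
\le C\,\mathbb E_l\Big[\mathbf 1_{\mathcal G}\int_T\frac{|s|\,\tau^3}{(\tau+|q_0|)^2}\Big]+C\,\mathrm{Rem}_l. \tag{A.10}
$$

**PROOF.** *Step 1: discarded events and covariates.* Condition on $I_1$ and put $\bar H=\Sigma+\eta G$, the conditional mean of $H$. For $w\in T$,

$$\phi(w)^\top\bar H^{-1}\phi(w)\le\sigma(w)^2/\eta\le\eta.$$

Split the deterministic term $\eta G$ into $\lceil1/\eta\rceil$ equal parts. Then, on the range of $G$, the matrix $\bar H^{-1/2}H\bar H^{-1/2}$ is a sum of independent positive semidefinite matrices of norm at most $\eta$, and its mean is the identity.

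The matrix Chernoff inequality [25, Theorem 1.1] states that such a sum, in dimension at most $k$, has smallest eigenvalue at most $1/2$ with probability at most $k\exp(-1/(8\eta))$. Therefore $\mathbb E_l\mathbf 1_{\mathcal G^c}\le C/n$. Chebyshev's inequality gives $P(J>M)\le2/M$.

Where $\sigma=0$, both $\phi$ and $q_0$ vanish. Lemma B.1(i) thus gives

$$
\mathbb E_l\int_{S\setminus T}|q_0|\le\mathbb E_lP_W(S\cap\{\sigma>\eta\})\le\frac{2k}{M\eta^2}. \tag{A.11}
$$

Extend $I_3$ by fictitious independent patients, so that (2.9) is defined for every $J$. Both $\hat\Lambda_l(s)$ and $\Lambda(s)$ lie in $[0,1]$, and projection onto this interval cannot increase the error. Up to $C\,\mathrm{Rem}_l$, it therefore suffices to bound

$$
\mathbb E_l\,\mathbf 1_{\mathcal G}\Big|\frac1M\sum_{i\in I_4}F_s(W_i)-\int_T(sq_0)_+\Big|.
$$

*Step 2: exact moments.* In Steps 2 and 3 we condition on $I_1\cup I_2$ and work on $\mathcal G$. For $w\in T$, define

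$$
\tilde q(w)=\phi(w)^\top H^{-1}\Sigma\theta_0,\qquad
v_w=\sqrt2\,\Omega^{1/2}H^{-1}\phi(w),
$$

where $\Omega=M\,E[\mathbf 1_T(W)Z^2\phi(W)\phi(W)^\top]$. Then $\Omega\preceq\Sigma\preceq2H$, and

$$
\tfrac M2E\xi_1(w)=\tilde q(w),\qquad
\tfrac M2E[\xi_1(w)\xi_1(w')]=\langle v_w,v_{w'}\rangle,\qquad
|v_w|^2\le m\tau(w)^2.
$$

Since $H\succeq\eta G$, we have $\tau^2\le4\eta/m\le1$ and $|\xi_j|/\tau\le\sqrt{\eta m}$ on $T$. Hence $|F_s|\le C(1+\sqrt{\eta m})^J$, which justifies the exchanges of integrals below.

Apply Lemma B.4 to the functions $y\mapsto\tau(w)a(s(w)y/\tau(w))$. On $T\cap\{s\ne0\}$ it gives

$$
EF_s=\tau a(s\tilde q/\tau),\qquad
\operatorname{Cov}\big(F_s(w),F_s(w')\big)=\sum_{r\ge1}\frac{c_r(w)c_r(w')}{r!}\langle v_w,v_{w'}\rangle^r, \tag{A.12}
$$

where $c_r=s^r\tau^{1-r}a^{(r)}(s\tilde q/\tau)$. By Lemma B.3, $|c_r|\le\tau^{1-r}$. Where $s=0$, we have $c_r=0$.

*Step 3: variance.* For a unit vector $b$, two applications of $\Omega\preceq\Sigma\preceq2H$ give

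$$
\int_T\langle b,v_w\rangle^2\,dP_W(w)=\frac2M\,b^\top\Omega^{1/2}H^{-1}\Sigma H^{-1}\Omega^{1/2}b\le\frac8M.
$$

By the Cauchy–Schwarz inequality, $|\int_Tg(w)v_w\,dP_W(w)|^2\le(8/M)\int_Tg^2$ for every square integrable real function $g$. Apply this to each coordinate of the tensor $c_r(w)v_w^{\otimes(r-1)}$ and sum over the coordinates:

$$
\Big|\int_Tc_r(w)v_w^{\otimes r}\,dP_W(w)\Big|^2
\le\frac8M\int_Tc_r(w)^2|v_w|^{2r-2}\,dP_W(w)\le\frac{8\pi_lm^{r-1}}M.
$$

Together with (A.12), this yields

$$
\operatorname{Var}\Big(\int_TF_s\Big)\le\frac{8\pi_l}M\sum_{r\ge1}\frac{m^{r-1}}{r!}\le\frac{8\pi_le^m}M. \tag{A.13}
$$

Averaging over $I_4$ instead of integrating adds at most $M^{-1}\int_TEF_s^2$ to the variance. By (A.12) and Lemma B.3,

$$EF_s^2\le(|\tilde q|+C\tau)^2+\tau^2e^m.$$

Moreover, $\Sigma\preceq2H$ implies $\int_T\tilde q^2\le4\int_Tq_0^2\le4\pi_l$. Since $\tau\le1$ and $e^m=\sqrt k$, the standard deviation of $M^{-1}\sum_{i\in I_4}F_s(W_i)$ is at most $Ck^{1/4}\sqrt{\pi_l/M}$.

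*Step 4: the unknown Gram matrix.* Let $d=(\Sigma-H)\theta_0$. On $T$ we have $\tilde q-q_0=\phi^\top H^{-1}d$. Thus, on $\mathcal G$,

$$
\int_T(\tilde q-q_0)^2\le\frac2M\,d^\top H^{-1}d\le\frac2{M\eta}\,d^\top G^{-1}d.
$$

Given $I_1$, the vector $-d$ equals $\eta G\theta_0$ plus the centered sum of the $M$ independent vectors $\mathbf 1_T(W_i)\phi(W_i)q_0(W_i)$, $i\in I_2$. Hence

$$
\mathbb E_l(d^\top G^{-1}d\mid I_1)\le\eta^2\theta_0^\top G\theta_0+M\int_T\sigma^2q_0^2\le\eta^2(\theta_0^\top G\theta_0+M\beta_l).
$$

As $\mathbb E_l\theta_0^\top G\theta_0=M\beta_l$, we obtain $\mathbb E_l\mathbf 1_{\mathcal G}\int_T(\tilde q-q_0)^2\le4\eta\beta_l$. Therefore

$$
\mathbb E_l\mathbf 1_{\mathcal G}\int_T|\tilde q-q_0|\le2\sqrt{\pi_l\eta\beta_l}. \tag{A.14}
$$

*Step 5: bias.* On $T\cap\{s\ne0\}$, Lemma B.3 gives

$$
|\tau a(s\tilde q/\tau)-(sq_0)_+|\le|\tilde q-q_0|+\frac{C\tau^3}{(\tau+|q_0|)^2}.
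$$

Combining this with Step 1, Step 3 and (A.14) proves (A.10). ∎

### A.3. Proof of Theorem 4.1

**LEMMA A.3.** *Under A1 and A2, every $s$ allowed in Proposition A.2 satisfies*

$$
\mathbb E_l|\hat\Lambda_l(s)-\Lambda(s)|\le C\{\omega_l(x\nu_l/m)+\mathrm{Rem}_l\}. \tag{A.15}
$$

*Moreover, for $l<L$,*

$$
\mathbb E_l|\hat V_l-V_l|\le C\big\{\nu_l^{-1/2}\omega_l(x/m)+\mathbf 1\{\nu_l^4\le m\}\,\mathrm{Rem}_l\big\}. \tag{A.16}
$$

**PROOF.** By (A.9) and Lemma B.2 applied to $\mathbf 1_{\mathcal G}\mathbf 1_T\tau$,

$$
\mathbb E_l\mathbf 1_{\mathcal G}\int_T\frac{\tau^2}{\tau+|q_0|}\le C\omega_l(x\nu_l/m). \tag{A.17}
$$

This and (A.10) prove (A.15).

If $\nu_l^4>m$, then $\hat V_l=0$ and $x\nu_l^{-5}\le x/(\nu_lm)$. In this case (A.16) follows from (A.6) and (A.1). Suppose from now on that $\nu_l^4\le m$.

First consider the part of $V_l$ that lies outside $B_l$. By Step 1 above, the contributions of $S_l\setminus T$ and of $\mathcal G^c$ have mean at most $C\,\mathrm{Rem}_l$. On the remaining part, $\sigma<\nu_l^2\tau$. By (A.5) and (A.9),

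$$
\mathbb E_l\mathbf 1_{\mathcal G}\int_{T\cap\{\sigma<\nu_l^2\tau\}}u_l^2\le C\nu_l^{-6}\nu_l^4\frac k{M_lm}\le\frac{Cx}{\nu_lm}.
$$

By (A.4), Lemma B.2 and (A.1), this part contributes at most $C\nu_l^{-1/2}\omega_l(x/m)$.

Next apply (A.10) with $s=-s_l\mathbf 1_{B_l}$. Condition on the covariates of the batch and fix $w\in T$ with $\nu_l^2\tau(w)\le\sigma(w)$. There are two cases.

- If $|q_0(w)|\ge\sigma(w)$, then $\tau(w)/(\tau(w)+|q_0(w)|)\le\nu_l^{-2}$.
- If $|q_0(w)|<\sigma(w)$, then $w\in D_l$ requires $|f_l(w)-q_0(w)|>(t_l-1)\sigma(w)$. This has conditional probability at most $2e^{-(t_l-1)^2/2}\le C\nu_l^{-6}$.

The first term on the right of (A.10) is therefore at most $C\nu_l^{-2}$ times the left side of (A.17). By (A.1), it is at most $C\nu_l^{-1}\omega_l(x/m)$. This proves (A.16). ∎

**PROOF OF THEOREM 4.1.** Use (2.11), (A.7), (A.8), Lemma A.3 and $n\le4N_L$. The left side of (4.1) is at most a constant times

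$$
k\log n+\sum_lN_l\Big(\frac{x\nu_l}m\Big)^\kappa+n\Big(\frac xm\Big)^\kappa\sum_l\nu_l^{-1/2}
+\sum_l\big(N_l+n\mathbf 1\{\nu_l^4\le m\}\big)E\,\mathrm{Rem}_l. \tag{A.18}
$$

The two middle terms are geometric sums, bounded by $Cn(x/m)^\kappa$.

By (A.3) and the Cauchy–Schwarz inequality,

$$
E\,\mathrm{Rem}_l\le Cy_l^\kappa(\sqrt\eta+k^{-1/4})+Cx\nu_l\eta^{-2}.
$$

By (A.2) and $\sum_{\nu_l^4\le m}\nu_l\log\nu_l\le C\sqrt m$,

$$\sum_l\big(N_l+n\mathbf 1\{\nu_l^4\le m\}\big)y_l^\kappa\le Cnx^\kappa\sqrt m.$$

Also, $\sqrt m(\sqrt\eta+k^{-1/4})\le C/m\le Cm^{-\kappa}$. Finally,

$$
\sum_l\big(N_l+n\mathbf 1\{\nu_l^4\le m\}\big)x\nu_l\eta^{-2}\le Ck(L+m^{1/4})\log^6n\le Ck\log^7n.
$$

Substitution in (A.18) completes the proof. ∎

### A.4. Proof of Theorem 4.2

*A family of laws for which the design does not matter.* Write $\mathcal W=\{0,\dots,k-1\}$. Given $\Delta\in(0,1]$, let $p=\Delta^\gamma$. Give mass $1-p$ to stratum $0$ and mass $p/(k-1)$ to each other stratum. Take $q_0(0)=1$, and $\Delta\le|q_0(w)|\le1$ for $w\ge1$. Then A2 holds with $c_0=1$.

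Let $Y$ be Bernoulli with mean $\frac12+(A-\frac12)q_0(W)$. Whichever treatment is assigned, $Z=(2A-1)(2Y-1)$ is a sign with mean $q_0(W)$. The record of any trial can thus be generated from independent pairs $(W_i,Z_i)$ and external randomness, through a map that does not depend on $q_0$. Distances between laws of records are consequently bounded by the corresponding distances for $(W_i,Z_i)_{i\le n}$.

*Proof of (4.3).* Take $\Delta^{2+\gamma}=(k-1)/(8n)$, and let the $q_0(w)$, $w\ge1$, be independent and uniform on $\{-\Delta,\Delta\}$. Changing one sign gives two laws of the sample whose Hellinger affinity is at least

$$\Big(1-\frac{p\Delta^2}{k-1}\Big)^n\ge\frac78.$$

The two error probabilities of any test sum to at least half the squared affinity. Hence every treatment decision in a stratum $w\ge1$, during or after the trial, is wrong with probability at least $\frac14(\frac78)^2$ under this prior. Each wrong decision costs $\Delta$. Since $p\Delta\ge c(k/n)^\kappa$, both inequalities follow.

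*Proof of (4.4) for large $k$.* Let $d=\lceil\log k\rceil$, and take $a_0,c_1,\mu_0,\mu_1$ from Lemma B.5. Set

$$
\Delta^{2+\gamma}=\frac{a_0^2(k-1)}{e^5nd},\qquad b=\frac{d\Delta}{a_0}.
$$

By (4.2), $\Delta\le(\log n)^{-8}$. Thus $b\le1$ once $k$ exceeds a numerical constant. Under prior $\iota\in\{0,1\}$, draw the $q_0(w)/b$, $w\ge1$, independently from $\mu_\iota$. Then $\Delta\le|q_0(w)|\le1$.

Condition on the covariates, and let $n_w$ be the number of patients in stratum $w$. With respect to the uniform law on $\{-1,1\}^{n_w}$, the mixture density of their signs is the prior mean of $\prod_j(1+q_0(w)z_j)$. Expand this product into orthonormal monomials. The terms of degree at most $d$ agree under the two priors. The total variation distance in stratum $w$ is therefore at most

$$\Big(\sum_{r>d}\binom{n_w}rb^{2r}\Big)^{1/2}.$$

Let $\lambda=npb^2/(k-1)=d/e^5$. For $r>d$,

$$E\binom{n_w}rb^{2r}\le\frac{\lambda^r}{r!}\le\Big(\frac{e\lambda}r\Big)^r\le e^{-4r}.$$

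Given the covariates, the strata are independent under each mixture. Summing over strata and using Jensen's inequality shows that the two mixture laws of the record are within total variation $ke^{-2d}\le1/k$.

We now relate the regret to

$$\Theta=\frac p{2(k-1)}\sum_{w\ge1}|q_0(w)|.$$

Consider the observable quantity

$$U=\sum_{i:W_i\ge1}(Y_i-\tfrac12)-\#\{i:W_i=0,A_i=0\}.$$

By (2.1),

$$
\mathscr R_n+U=\sum_{i:W_i\ge1}\Big(\frac{|q_0(W_i)|}2+Y_i-Q_0(A_i,W_i)\Big).
$$

Given $q_0$, the difference $\mathscr R_n+U-n\Theta$ is a sum of martingale differences, with variance at most $np$. Under prior $\iota$, the variable $\Theta$ has some mean $\Theta_\iota$ and standard deviation at most $pb/\sqrt{k-1}$. Lemma B.5 gives $|\Theta_1-\Theta_0|\ge c_1p\Delta/a_0$.

Let $\varepsilon$ be the left side of (4.4), and let $E_\iota$ denote expectation under mixture $\iota$. Integrating the triangle inequality against the minimum of the two mixture densities gives

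$$
n|\Theta_1-\Theta_0|\Big(1-\frac1k\Big)\le\sum_{\iota=0}^1E_\iota|\tilde{\mathscr R}_n+U-n\Theta_\iota|
\le2\Big(\varepsilon+\sqrt{np}+\frac{npb}{\sqrt{k-1}}\Big).
$$

Relative to $np\Delta$, the last two terms are $O(\sqrt{d/k})$ and $O(d/\sqrt k)$. Hence $\varepsilon\ge cnp\Delta$ for all $k\ge k_0$, where $k_0$ is a numerical constant. This is (4.4).

*Proof of (4.4) for $k<k_0$.* It suffices to show that $\varepsilon\ge cn^{1-\kappa}$. Take $\Delta^{2+\gamma}=1/(256n)$. By (4.2), $\Delta\le1/16$. Give all strata $w\ge1$ a common blip equal to $-\Delta$, $\Delta$ or $2\Delta$.

Let $n_0'$ and $n_1'$ count the patients of these strata who receive treatments $0$ and $1$, and put $n'=n_0'+n_1'$. For a given record, the three regrets equal a common term plus $\Delta n_1'$, $\Delta n_0'$ and $2\Delta n_0'$, respectively. The three absolute errors of any estimate therefore sum to at least

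$$\Delta\max(n_0',|n_1'-n_0'|)\ge\Delta n'/3.$$

Condition on covariates for which $n'\Delta^2\le1/64$. Each of the three laws of the signs is within total variation

$$\tfrac12\big((1+4\Delta^2)^{n'}-1\big)^{1/2}<\tfrac16$$

of the uniform law. The minimum of their densities thus has integral at least $1/2$. Since $1/(64\Delta^2)=4np$,

$$
E\big[n'\mathbf 1\{n'\Delta^2\le1/64\}\big]\ge np-64\Delta^2\big(np+(np)^2\big)\ge np/2.
$$

It follows that $3\varepsilon\ge np\Delta/12\ge cn^{1-\kappa}$. ∎

### A.5. Proofs for Section 5

**PROOF OF PROPOSITION 5.1.** For the coverage statement, take $(c_0,\gamma)=(1,0)$, so that $\omega_l(y)=\sqrt{\pi_ly}$. Put $V_L=\hat V_L=0$ and $j_l=L-l+1$. Define

$$
\mathrm{err}_l=N_l|\hat X_l-X_l|+n|\hat V_l-V_l|,\qquad
b_l=\sqrt{kN_l\pi_l/m}+k\log^7n.
$$

Let $\hat b_l$ be the expression in braces in (5.1).

Since $N_l\asymp n/\nu_l$ and $N_l+n\mathbf 1\{\nu_l^4\le m\}\le Cm^{1/4}N_l$, Lemma A.3 gives

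$$
\mathbb E_l\,\mathrm{err}_l\le Cb_l\Big\{1+m^{3/4}\Big(\sqrt{\eta\beta_lN_l/k}+k^{-1/4}\Big)\Big\}.
$$

By (A.3), $E\beta_lN_l/k\le C\log n$. As $b_l$ is determined by the history, it follows that $E(\mathrm{err}_l/b_l)\le C$.

Given the history, $n_l$ is binomial with parameters $(N_l,\pi_l)$, so $\mathbb E_l[N_l\pi_l/(n_l+1)]\le1$. Hence $E(b_l/\hat b_l)^2\le2$.

Apply Markov's inequality, (A.8), and a union bound with weights $j_l^{-2}$. With probability at least $1-\alpha$, simultaneously for all $l$,

$$
\mathrm{err}_l\le\frac{Cj_l^2b_l}\alpha,\qquad b_l\le\frac{Cj_l\hat b_l}{\sqrt\alpha},\qquad
|\mathscr R_n-\bar{\mathscr R}_n|\le\frac{Ck\log n}\alpha.
$$

On this event, $|\hat{\mathscr R}_n-\mathscr R_n|\le h_n$ if $C^*$ is large enough.

Under A2, Jensen's inequality and (A.3) give $E\hat b_l\le CN_ly_l^\kappa/\sqrt m+Ck\log^7n$. The bound on $Eh_n$ follows from (A.2) and $L\le C\log n$. ∎

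**PROOF OF PROPOSITION 5.2.** The variables

$$\zeta_i=Q_0(r_0(W_i),W_i)-\psi_0+Y_i-Q_0(A_i,W_i)$$

are martingale differences with variance at most one, and

$$
n(\psi_n^*-\psi_0)=\sum_i\zeta_i+(\hat{\mathscr R}_n-\mathscr R_n).
$$

This proves the first claim. Under the growth condition on $k$, Theorem 4.1 makes the last term $o_P(\sqrt n)$.

Realize the trial from independent triples $(W_i,Y_i(0),Y_i(1))$ with $Y_i=Y_i(A_i)$, and put $Y_i^*=Y_i(r_0(W_i))$. For each $\Delta>0$, the expected number of indices with $A_i\ne r_0(W_i)$ is at most $nc_0\Delta^\gamma+E\mathscr R_n/\Delta$. By Theorem 3.1 and $\gamma>0$, this expected number is $o(n)$.

The martingale differences $\zeta_i-(Y_i^*-\psi_0)$ are bounded, and they vanish when $A_i=r_0(W_i)$. Their sum is thus $o_P(\sqrt n)$. Likewise, $\Sigma_n$ differs by $o_P(1)$ from the empirical variance of the $Y_i^*$. The $Y_i^*$ are bounded and independent, with mean $\psi_0$ and variance $\Sigma_0$. The law of large numbers and Lyapunov's central limit theorem conclude the proof. ∎

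## APPENDIX B: TECHNICAL LEMMAS

**LEMMA B.1.** *Assume A1.*

(i) *$\mathbb E_l\int_{S_l}\min(\sigma_l^2,1)\le2k/M_l$.*

(ii) *Condition on the history and on the covariates of batch $l$. If $\sigma_l(w)<\infty$, then $f_l(w)-q_0(w)$ is centered and has variance at most $\sigma_l(w)^2$. For every $t>0$, its absolute value exceeds $t\sigma_l(w)$ with probability at most $2e^{-t^2/2}$.*

**PROOF.** (i) Add one independent covariate $W$ to the $M_l$ covariates of $I_1$, and form the $M_l+1$ vectors $\mathbf 1_{S_l}\phi$. Their leverages are exchangeable and sum to at most $k$. The last one therefore has mean at most $k/(M_l+1)$. On $\{W\in S_l\}$ it equals $\sigma_l(W)^2/(1+\sigma_l(W)^2)$, read as $1$ if $\sigma_l(W)=\infty$. This is at least $\frac12\min(\sigma_l(W)^2,1)$.

(ii) Write $f_l(w)=\sum_ib_iZ_i$, the sum running over the randomized patients of $I_1$. Since $\phi(w)$ lies in the range of $G_l$, we have $\sum_ib_iq_0(W_i)=q_0(w)$ and $\sum_ib_i^2=\sigma_l(w)^2$. The $Z_i$ are conditionally independent and lie in $[-1,1]$. The tail bound is Hoeffding's inequality. ∎

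**LEMMA B.2.** *Assume A2. If $u\ge0$ is a random function with $\mathbb E_l\int_{S_l}u^2\le y$, then*

$$\mathbb E_l\int_{S_l}\frac{u^2}{u+|q_0|}\le(c_0+1)\,\omega_l(y).$$

**PROOF.** The integrand is at most $u$, which gives the bound $\sqrt{\pi_ly}$. For every $\Delta>0$, it is also at most $\Delta\mathbf 1\{|q_0|\le\Delta\}+u^2/\Delta$. Use A2 with $\Delta=y^{1/(2+\gamma)}$. ∎

**LEMMA B.3.** *The function $a$ of (2.6) extends to an entire function. For all real $z$ and all $r\ge1$,*

$$0\le a(z)-z_+\le C(1+|z|)^{-2},\qquad|a^{(r)}(z)|\le1.$$

**PROOF.** By the symmetry of $K$,

$$a(z)-z_+=\int_{|z|}^\infty(y-|z|)K(y)\,dy,$$

and $K(y)\le C(1+|y|)^{-4}$. This gives the first claim. Next, $a'$ is a distribution function and $a''=K$. The Fourier transform of $K$ is bounded by one and supported in $[-1,1]$. By Fourier inversion, $K$ is entire and $|K^{(j)}|\le1$ on $\mathbb R$ for all $j\ge0$. ∎

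**LEMMA B.4.** *Let $(\xi_j,\xi_j')$ be bounded, independent and identically distributed pairs. Let $J$ be an independent Poisson variable with mean $\lambda$. Put $\mu=\lambda E\xi_1$, $\mu'=\lambda E\xi_1'$ and $\Gamma=\lambda E\xi_1\xi_1'$. Let $g,h$ be entire functions whose derivatives at zero grow at most geometrically, and define*

$$\hat g=\sum_rg^{(r)}(0)\,e_r(\xi_1,\dots,\xi_J),\qquad\hat h=\sum_rh^{(r)}(0)\,e_r(\xi_1',\dots,\xi_J').$$

*Then*

$$E\hat g=g(\mu),\qquad E\hat g\hat h=\sum_{r\ge0}\frac{\Gamma^r}{r!}\,g^{(r)}(\mu)h^{(r)}(\mu').$$

**PROOF.** Conditioning on $J$ gives

$$
E\prod_{j\le J}(1+z\xi_j)(1+z'\xi_j')=\exp(z\mu+z'\mu'+zz'\Gamma).
$$

Comparison of coefficients yields

$$
E\big[e_i(\xi)e_j(\xi')\big]=\sum_{r\le\min(i,j)}\frac{\Gamma^r}{r!}\frac{\mu^{i-r}}{(i-r)!}\frac{\mu'^{\,j-r}}{(j-r)!}.
$$

Multiply by $g^{(i)}(0)h^{(j)}(0)$ and sum the Taylor series. The same identity, applied to $|\xi_j|$ and $|\xi_j'|$, shows that all the sums converge absolutely. Taking $h=1$ gives the formula for $E\hat g$. ∎

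**LEMMA B.5.** *There are numerical constants $a_0\in(0,1)$ and $c_1>0$ with the following property. For every integer $d\ge1$, there are probability measures $\mu_0,\mu_1$ on $\{a_0/d\le|z|\le1\}$ that have the same moments up to order $d$ and satisfy*

$$\int|z|\,d(\mu_1-\mu_0)(z)\ge2c_1/d.$$

**PROOF.** We use three classical facts of approximation theory; see [10] and, for the first, also [6].

- Every polynomial of degree at most $d$ differs from $|z|$ by at least $c/d$ somewhere on $[-1,1]$ (Bernstein).
- Convolving $|\cos|$ with a Jackson kernel gives a $1$-Lipschitz trigonometric polynomial $P^*$, of degree at most $d$, within $C/d$ of $|\cos|$.
- A trigonometric polynomial of degree at most $d$ has Lipschitz constant at most $d$ times its supremum norm (Bernstein's inequality).

Let $P$ be a polynomial of degree at most $d$, and put $g=P\circ\cos-|\cos|$. Then $\|g\|_\infty\ge c/d$. Applying the third fact to $P\circ\cos-P^*$ shows that $g$ has Lipschitz constant at most

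$$d\|g\|_\infty+C+2\le C'd\|g\|_\infty,$$

for a numerical constant $C'\ge1$.

Every angle is within $2a_0/d$ of the set $\{|\cos|\ge a_0/d\}$. With $a_0=1/(4C')$, the supremum of $|g|$ over this set is therefore at least $\|g\|_\infty/2$. Thus, on $\{a_0/d\le|z|\le1\}$, the uniform distance from $|z|$ to the polynomials of degree at most $d$ is at least $c_1/d$, where $c_1=c/2$.

By the Hahn–Banach and Riesz theorems, there is a signed measure of norm one on this set that annihilates those polynomials and integrates $|z|$ to at least $c_1/d$. It annihilates constants, so its positive and negative parts each have mass $1/2$. Doubling them gives $\mu_1$ and $\mu_0$. ∎
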